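# How Many Proximal Evaluations Does the Proximal Bootstrap Need?

Claude

*Autonomous unpublished manuscript*

We determine how accurately the limit distribution of a regularized estimator can be computed from $B$ replications of the proximal bootstrap of Li (2021). Each replication evaluates one proximal mapping, and independent replications leave a simulation error of order $B^{-1/2}$. We consider all procedures that learn about the penalty only through such evaluations, however they choose the inputs and combine the outputs. The dimension $d\ge 3$ is fixed, the score covariance is nonsingular, and the penalty is convex with a known bound on its subgradients at the true parameter.

For the distribution function of one coefficient, at a point $t$ in a range set by that bound, the best worst-case error is governed by

$$\rho(B,t)=\min\Big\{1,\ \big(B^2|t|^{d-2}\big)^{-1/(d-1)}\Big\},\qquad \rho(B,0)=1 .$$

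Deterministic procedures have error at least of order $\rho(B,t)$, and randomized procedures at least of order $B^{-1/2}\rho(B,t)$. Both bounds are attained for each fixed $t$. They are attained uniformly in $t$ if the budget is multiplied by a factor of order $\log B$.

Away from zero, the Monte Carlo rate therefore improves to $B^{-1/2-2/(d-1)}$, with no smoothness assumption on the penalty. In the dimension of Li's simulation, $d=5$, this is $B^{-1}$. At zero, where the distribution function gives the probability of the sign of the estimation error, there is no worst-case improvement. Independent draws are rate optimal there even for $d=3$, and no deterministic procedure converges uniformly over penalties.

Andrews and Buchinsky (2000) study how many independent bootstrap draws to use. Davison, Hinkley, and Schechtman (1986) and Do and Hall (1991) replace them with balanced and quasi-random draws. The general guarantee for randomized quasi-Monte Carlo, applied to the indicator of a set with regular boundary, is $B^{-1/2-1/(2d)}$ (He and Wang 2015). The closest optimality result we know is that of Katscher, Novak, and Petras (1996) on integrating convex functions. Our exponents for fixed $t\neq0$ are theirs in $d-1$ variables, although our integrand is a discontinuous function of the gradient of a convex function of $d$ variables. We are not aware of earlier bounds of this kind for the proximal bootstrap.

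The proofs use several classical ideas. Hiding independent bumps for a lower bound, and simulating only a remainder for an upper bound, go back to Bakhvalov (1959). We remove the discontinuity with a form of the Steiner formula (Schneider 2014, ch. 4). Our polytopes are an anisotropic version of those of Dudley (1974) and Bronshtein and Ivanov (1975), in the spirit of Arya, da Fonseca, and Mount (2012).

Section I expresses the limit law through a projection. Section II describes the faster procedure and states the results. Section III discusses their scope. All proofs are in the Appendix.

## I. Proximal Mappings and the Limit Law

For convex $r$ and positive definite $H$, write

$$prox_{H,r}(z)=\arg\min_\beta\Big\{r(\beta)+\tfrac12(\beta-z)'H(\beta-z)\Big\}.$$

Let $\hat\beta_n$ minimize $\hat Q_n(\beta)+\lambda_n r(\beta)/\sqrt n$ over $\mathbb R^d$, with $\lambda_n\to\lambda_0<\infty$. Li (2021, Theorem 1) shows under her Assumptions 1–5 that

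$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J=\arg\min_h\Big\{\lambda_0r'_{\beta_0}(h)+h'W_0+\tfrac12h'H_0h\Big\},\qquad W_0\sim N(0,\Sigma).$$

Here $r'_{\beta_0}$ is the directional derivative of $r$, $H_0$ is the population Hessian, and $\Sigma$ is the score covariance. We study the first coefficient. Any linear contrast becomes the first coefficient after a linear reparametrization.

For a nonempty compact convex set $K$, let $\sigma_K(v)=\max_{p\in K}v'p$, let $\Pi_K$ be the Euclidean projection onto $K$, and put

$$T_K(z)=prox_{I,\sigma_K}(z)=z-\Pi_K(z).$$

Let $L$ be the upper triangular Cholesky factor with $L'L=H_0^{-1}$. Since $r'_{\beta_0}$ is the support function of $\partial r(\beta_0)$, the substitution $h=L'v$ gives

$$\mathcal J=L'T_K(Z),\qquad K=\lambda_0L\,\partial r(\beta_0),\qquad Z=-LW_0\sim N(0,\Omega),\quad \Omega=L\Sigma L'.$$

Thus $\mathcal J_1/L_{11}$ has distribution function

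$$F_K(t)=\Pr\big(T_K(Z)_1\le t\big).$$

The set $K$ is unknown, but the proximal bootstrap gives access to $T_K$. Take a $\sqrt n$-consistent $\bar\beta_n$, a consistent positive definite estimate $\bar H_n$ of $H_0$ with corresponding factor $L_n$, and $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$. Define

$$T_n(z)=(L_n')^{-1}\,\frac{prox_{\bar H_n,\alpha_n\lambda_nr}(\bar\beta_n+\alpha_nL_n'z)-\bar\beta_n}{\alpha_n}.\tag{1}$$

One replication of Li's method amounts to evaluating $T_n$ at a standardized bootstrap score. The Appendix checks that $T_n(z)\to T_K(z)$ in probability for every $z$.

## II. The Cost of the Proximal Bootstrap

### A. *Notation*

Let $|\cdot|$ be the Euclidean norm, $e_j$ the $j$th coordinate vector, and $\gamma$ the density of $Z$. Let $\mathcal K_R$ be the class of nonempty compact convex subsets of $\{|p|\le R\}$.

A *call* returns $T_K(z)$ at a chosen $z$. A procedure knows $\Omega$, $R$ and $t$, makes at most $B$ calls, possibly adaptively, and returns a number $\hat F$. Other computation is not counted. Define

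$$\mathcal E^{\rm ran}(B,t)=\inf_{\hat F}\ \sup_{K\in\mathcal K_R}E\,|\hat F-F_K(t)|,$$

where the infimum is over randomized procedures. Define $\mathcal E^{\rm det}(B,t)$ likewise for deterministic ones.

Positive constants $c,C$ may change from line to line. They depend only on $d,\Omega,R$, and on $t_0$ where it appears. Multiplying $K$, $Z$ and $t$ by a common positive number leaves the problem unchanged, so we give all constructions for $R=3$.

### B. *A Faster Procedure*

Fix $w\in C_c^\infty(1,2)$ with $\int w(s)s^k\,ds=1$ for $k=0,\dots,d$. Such a signed kernel exists because the monomials are linearly independent. For $t>0$, set

$$\Phi_t(p,v)=\int_{-\infty}^{v_1/t}w(s)\,\gamma(p+v/s)\,ds,\qquad \Psi_t(z,p)=\Phi_t(p,z-p).$$

For an integer $m\geq1$, let $\epsilon=m^{-2/(d-1)}$ and $\eta=\epsilon/\sqrt m$.

*Step 1.* Make calls on a $\sqrt\epsilon$-net of the sphere $\{|z|=6\}$ with at most $Cm$ points. Let $P$ be the convex hull of the resulting projections $\Pi_K(z)$. The deterministic estimate is $F_P(t)$.

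*Step 2.* Draw $\zeta_1,\dots,\zeta_m$ independently from the density $q(z)\propto(1+|z|)^{-d-1}$. Make calls at every $\zeta_i$ and $\zeta_i+\eta e_j$. With

$$\Delta(z)=\tfrac12|T_P(z)|^2-\tfrac12|T_K(z)|^2,\qquad A_t(z)=\int_0^1\nabla_p\Psi_t\big(z,(1-s)\Pi_Pz+s\Pi_Kz\big)\,ds,$$

the randomized estimate is

$$\hat F(t)=F_P(t)+\frac1m\sum_{i=1}^m\frac{\Delta(\zeta_i)}{q(\zeta_i)}\sum_{j=1}^d\frac{A_{t,j}(\zeta_i+\eta e_j)-A_{t,j}(\zeta_i)}{\eta},\tag{2}$$

truncated to $[0,1]$.

Negative arguments are handled by applying the same steps to $-K$, using $T_{-K}(z)=-T_K(-z)$ and $F_K(-t)=1-F_{-K}(t)$. The total number of calls is at most $Cm$, and we take the largest $m$ that the budget allows. If it allows none, we return zero. The calls are nonadaptive and do not depend on $t$.

*Remark 1:* Replacing $K$ by a set at Hausdorff distance $\epsilon$ can move a projection by order $\sqrt\epsilon$. The same square root appears in the stability of curvature and support measures (Chazal, Cohen-Steiner, and Mérigot 2010; Hug and Schneider 2015). In contrast, $F_K(t)$ moves by only $O(\epsilon)$ for fixed $t\ne0$. This follows from an integration by parts, akin to the first variation of a smooth valuation (Bernig and Bröcker 2007). The sum in (2) simulates that $O(\epsilon)$ difference directly.

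### C. *Assumptions and Results*

The first assumption specifies the computational problem.

**ASSUMPTION 1:** *The dimension satisfies $d\ge3$, $\Omega$ is nonsingular, and $K\in\mathcal K_R$ for a known $R>0$.*

Any $R\geq\lambda_0\|L\|\,\mathrm{Lip}(r)$ is valid for a Lipschitz penalty, such as the $\ell_1$ norm or the nuclear norm. The first theorem is the lower bound.

**THEOREM 1:** *Under Assumption 1, for all $B\ge1$ and $|t|\le R/3$,*

$$\mathcal E^{\rm det}(B,t)\ge c\,\rho(B,t),\qquad \mathcal E^{\rm ran}(B,t)\ge c\,B^{-1/2}\rho(B,t).$$

*These bounds hold even if $\sigma_K$ is known to be a norm and each call may return $prox_{H,s\sigma_K}(z)$ for any chosen $z$, $s>0$ and positive definite $H$.*

*Remark 2:* The bound also applies in finite samples. Let $X_i\sim N(0,\Omega)$ be independent, $\hat Q_n(\beta)=\frac12|\beta|^2-\beta'\bar X_n$, $r=\sigma_K$ and $\lambda_n=1$. Then $\sqrt n\hat\beta_{n,1}$ has distribution function $F_K$ for every $n$, and the data carry no information about $K$. Theorem 1 therefore covers every resampling scheme that uses $r$ only by solving $B$ penalized, strictly convex quadratic problems in total.

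The next theorem shows that the lower bound is attained.

**THEOREM 2:** *Suppose Assumption 1 holds.*

*(i) For every $t_0>0$, the estimates of Section II.B with budget $B$ satisfy, uniformly over $K\in\mathcal K_R$,*

$$\sup_{|t|\ge t_0}|F_P(t)-F_K(t)|\le CB^{-2/(d-1)},\qquad E\sup_{|t|\ge t_0}|\hat F(t)-F_K(t)|\le CB^{-1/2-2/(d-1)}.$$

*(ii) For all $B\ge1$ and $|t|\le R/3$, with $B^+=\lceil CB\log(2B)\rceil$,*

$$\mathcal E^{\rm det}(B^+,t)\le C\rho(B,t),\qquad \mathcal E^{\rm ran}(B^+,t)\le CB^{-1/2}\rho(B,t).$$

*If $\rho(B,t)=1$, in particular at $t=0$, one may take $B^+=B$.*

*Remark 3:* The function $z_1\mapsto T_K(z)_1$ is nondecreasing, 1-Lipschitz and within $R$ of $z_1$. Hence $F_K(t_2)-F_K(t_1)$ is at least a constant times $t_2-t_1$ on any fixed bounded interval. Nonzero critical values therefore inherit the rate in (i), in probability.

The second assumption is used only to replace $T_K$ and $\Omega$ by sample counterparts.

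**ASSUMPTION 2:** *The hypotheses of Theorem 1 of Li (2021) hold, and $\hat\Sigma_n$ is a consistent positive definite estimate of $\Sigma$.*

**THEOREM 3:** *Suppose Assumptions 1 and 2 hold. Let $\hat F_n$ be the randomized estimate computed with $T_n$ from (1) in place of $T_K$, with $L_n\hat\Sigma_nL_n'$ in place of $\Omega$, and with the $\zeta_i$ independent of the data. For every fixed $B$ and $t_0>0$,*

$$\limsup_{n\to\infty}E\sup_{|t|\ge t_0}\left|\hat F_n(t)-\Pr\!\left(\frac{\sqrt n(\hat\beta_{n,1}-\beta_{0,1})}{L_{n,11}}\le t\right)\right|\le CB^{-1/2-2/(d-1)}.$$

## III. Conclusion

In fixed dimension $d\ge3$, independent proximal bootstrap draws are rate optimal in the worst case for the sign probability. They are suboptimal by the factor $B^{2/(d-1)}$ at fixed nonzero points. When $t$ tends to zero with $B$, our bounds differ by a logarithmic factor in the budget, and we do not know whether that factor is needed.

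The results count proximal evaluations only. Our procedure also projects onto a polytope and computes $F_P$, so it saves time only when the evaluations dominate the cost. We have not studied it numerically. The lower bound is a worst case over penalties and does not restrict methods written for one known penalty. Like Li's theorem, Theorem 3 is pointwise in the data distribution.

# Appendix

Throughout, $R=3$. We write points of $\mathbb R^d$ as $(x,y)$ or $(v_1,v_\perp)$ in $\mathbb R\times\mathbb R^{d-1}$.

## 1 Proof of Theorem 1

### 1.1 Disjoint dents

We remove many disjoint pieces from a convex body. Each call can test for only one of them.

**LEMMA 1:** *Let $K_0\in\mathcal K_3$, and let $K_1,\dots,K_N\subset K_0$ be nonempty compact convex sets whose dents $K_0\setminus K_i$ are disjoint. Suppose $N\ge2B$ and $F_{K_0}(t)-F_{K_i}(t)\ge\epsilon/N$ for all $i$. On the family $K_S=K_0\cap\bigcap_{i\in S}K_i$, $S\subset\{1,\dots,N\}$, a procedure with $B$ calls has worst-case error at least $\epsilon/8$ if deterministic, and at least $\epsilon/(8\sqrt{2B})$ if randomized. This includes the more general calls of Theorem 1.*

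*Proof.* We have $prox_{H,s\sigma_K}(z)=z-sH^{-1}p$, where $p$ minimizes the strictly convex function $(Hz/s-p)'H^{-1}(Hz/s-p)$ over $K$. Fix a call, and let $p_i$ be the minimizer over $K_i$.

If $p_0$ lies in no dent, it is the minimizer over every $K_S$. Otherwise it lies in exactly one dent $i$, and it is the minimizer whenever $i\notin S$. Points of the segment $(p_i,p_0]$ have a smaller objective than $p_i$, so they lie in dent $i$. The other dents are relatively open in $K_0$ and disjoint from dent $i$, so they do not contain $p_i$. Hence $p_i$ is the minimizer whenever $i\in S$.

Each call thus depends on the membership in $S$ of at most one index, and that index is determined by the call. Applying this to $T_{K_S}(z)$ and integrating over $z$ gives

$$F_{K_0}(t)-F_{K_S}(t)=\sum_{i\in S}\big(F_{K_0}(t)-F_{K_i}(t)\big).$$

Form $2B$ disjoint groups of $\lfloor N/2B\rfloor$ indices. Each group contributes at least $\epsilon/(4B)$. Include each group in $S$ according to an independent fair coin, and reveal the relevant coin at each call. At the end, at least $B$ coins are unrevealed, and they remain independent and fair.

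Two settings of these coins give values of $F_{K_S}(t)$ at least $\epsilon/4$ apart, which proves the deterministic bound. Conditionally, $F_{K_S}(t)$ is a constant plus a Rademacher sum with at least $B$ coefficients of size at least $\epsilon/(8B)$. By symmetry, its center minimizes the expected absolute error. Khintchine's inequality $E|\sum\pm a_j|\ge(\sum a_j^2/2)^{1/2}$ gives the randomized bound. ∎

Let $k$ be a closed convex function on $\mathbb R^{d-1}$ that takes values in $[0,1/2]$ on a centered closed ball of radius between 1 and 2, and is $+\infty$ elsewhere. Define

$$K[k]=\{(x,u):\ k(-u)-1\le x\le1-k(u)\}.$$

This is an origin-symmetric convex body in $\mathcal K_3$ that contains the ball of radius $1/2$. Intersections of such bodies therefore have norms as support functions. If $k_i\ge k_0$ have the same domain and the sets $\{k_i>k_0\}$ are disjoint, then the bodies $K_i=K[k_i]$ have disjoint dents.

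### 1.2 The case $t=0$

Let $k_0$ vanish on the unit ball and be $+\infty$ outside it. For small $\delta$, choose $N\ge c\delta^{-(d-2)}$ unit vectors $\omega_i$ whose caps $\{|u|\le1:u'\omega_i>1-\delta^2\}$ are disjoint. On the unit ball, put

$$k_i(u)=\tfrac12\Big(1-\frac{1-u'\omega_i}{\delta^2}\Big)^+.$$

Let $K=K[k]$ be one of these bodies, and let $u(y)$ be the projection of $y$ onto the unit ball. At $x=1-k(u(y))$ we have $\Pi_K(x,y)=(x,u(y))$, so $T_K(x,y)_1=0$. Conversely, $T_K(x,y)_1=0$ forces $\Pi_K(x,y)=(x,u(y))$, and hence $x\le1-k(u(y))$. By monotonicity in $x$, we have $T_K(x,y)_1\le0$ exactly when $x\le1-k(u(y))$. Therefore

$$F_{K_0}(0)-F_{K_i}(0)\ge\Pr\Big(\tfrac34<Z_1\le1,\ 1\le|Z_\perp|\le2,\ \frac{Z_\perp'\omega_i}{|Z_\perp|}\ge1-\frac{\delta^2}2\Big)\ge c\delta^{d-2}\ge\frac cN .$$

Since $d\ge3$, we can choose $\delta$ so that $N\ge2B$. Lemma 1 applies with $\epsilon=c$.

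### 1.3 The case $0<|t|\le1$

*A formula for $F_K(t)$.* Let $t>0$ and $K=K[k]$. Let $M(y)=\min_u\{tk(u)+\frac12|y-u|^2\}$ be the Moreau envelope of $tk$. Its minimizer satisfies

$$u=y-\nabla M(y),\qquad tk(u)=M(y)-\tfrac12|\nabla M(y)|^2.\tag{3}$$

A vector $(t,v_\perp)$ is normal to $K$ at $p$ exactly when $p=(1-k(u),u)$ with $v_\perp\in\partial(tk)(u)$. Hence $T_K(x,y)_1=t$ exactly when $x=\phi(y)$, where

$$\phi=1+t-\frac{M-\frac12|\nabla M|^2}{t}.$$

By monotonicity in $x$,

$$F_K(t)=\int_{\mathbb R^{d-1}}\int_{-\infty}^{\phi(y)}\gamma(x,y)\,dx\,dy.\tag{4}$$

In particular there is no atom at $t$. Symmetry gives $F_K(-t)=1-F_K(t)$, so it suffices to treat $t>0$.

*The base body.* Let $k_0(u)=((|u|-1)^+)^2/(2t^2)$ on $\{|u|\le1+t\}$. For $1<|y|<2$,

$$M_0(y)=\frac{(|y|-1)^2}{2(1+t)},\qquad \phi_0(y)=1+t-\frac{(|y|-1)^2}{2(1+t)^2}.$$

On this set, $g(y)=\gamma(\phi_0(y),y)$ satisfies $g\ge c$ and $|\nabla g|\le C$, uniformly in $t$. Also $|\nabla M_0|\le|y|-1$. We can therefore fix $\kappa\in(0,1/4)$, independent of $t$, such that on the shell $U=\{1+\kappa<|y|<1+2\kappa\}$,

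$$g+\operatorname{div}(g\nabla M_0)\ \ge\ g+\nabla g'\nabla M_0\ \ge\ c.\tag{5}$$

On $U$, the Hessian $\nabla^2M_0$ has radial eigenvalue $1/(1+t)$ and tangential eigenvalues in $[\kappa/3,1/3]$. Let $\Lambda(y)$ be the matrix with radial eigenvalue $t$ and tangential eigenvalues 1. Then

$$\nabla^2M_0\succeq\tfrac\kappa3\Lambda,\qquad I-\nabla^2M_0\succeq\tfrac\kappa3\Lambda.\tag{6}$$

*The bumps.* Let $0<\ell\le\kappa/4$ and $\delta=\ell\sqrt t$. The shell contains $N\ge c/(\ell\delta^{d-2})$ disjoint cells

$$U_i=\big\{y:\ \big||y|-a_i\big|<\ell,\ \ \big|y/|y|-\omega_i\big|<\delta\big\},\qquad|\omega_i|=1.$$

Each has volume of order $\ell\delta^{d-2}$, which is at least $c/N$. Fix a smooth even $\chi\ge0$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. For a small constant $\theta>0$, put

$$b_i(y)=\theta\delta^2\,\chi\Big(\frac{|y|-a_i}{\ell}\Big)\,\chi\Big(\frac{|y/|y|-\omega_i|}{\delta}\Big).$$

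The last factor is constant along rays. So the radial derivative of $b_i$ is $O(\theta t\ell)$, and $|\nabla b_i|=O(\theta\delta)$. The radial, mixed and tangential blocks of $\nabla^2b_i$ are $O(\theta t)$, $O(\theta\sqrt t)$ and $O(\theta)$. Thus $\pm\nabla^2b_i\preceq C\theta\Lambda$.

Set $M_i=M_0+b_i$. By (6), both $M_i$ and $\frac12|\cdot|^2-M_i$ are convex when $\theta$ is small. A function with these two properties is the Moreau envelope of a proper closed convex function (Moreau 1965). Call that function $tk_i$. By conjugacy,

$$tk_i(u)=\sup_y\big\{M_i(y)-\tfrac12|y-u|^2\big\}\ge tk_0(u).$$

The map $y\mapsto y-\nabla M_0(y)$ is onto the ball $\{|u|\le1+t\}$ and sends $U$ injectively into its interior. By (3), $k_i=k_0$ at the image of every $y\notin U_i$. So the sets $\{k_i>k_0\}$ are disjoint. Also $k_i=1/2$ on the boundary sphere, and convexity gives $0\le k_i\le1/2$ on the ball. The bodies $K_i=K[k_i]$ are therefore of the required form.

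*The effect of one bump.* Since $\nabla M_0$ is radial,

$$\phi_0-\phi_i=\frac{b_i-\nabla M_0'\nabla b_i}{t}-\frac{|\nabla b_i|^2}{2t}$$

has first term $O(\theta\ell)$ and second term $O(\theta^2\ell^2)$. Expand (4) to first order, integrate by parts, and use (5):

$$\begin{aligned}F_{K_0}(t)-F_{K_i}(t)&=\frac1t\int b_i\,\big[g+\operatorname{div}(g\nabla M_0)\big]\,dy+O\big(\theta^2\ell^2\operatorname{vol}U_i\big)\\&\ge(c\theta-C\theta^2)\,\ell^2\operatorname{vol}U_i .\end{aligned}$$

For a sufficiently small fixed $\theta$, this is at least $c\ell^2/N$.

Finally take $\ell^2=c_0\rho(B,t)$. For a small constant $c_0$, we have $\ell\le\kappa/4$ and

$$N\ge c\,\ell^{-(d-1)}t^{-(d-2)/2}\ge c\,c_0^{-(d-1)/2}B\ge2B.$$

Lemma 1 applies with $\epsilon=c\rho(B,t)$. ∎

## 2 Proof of Theorem 2

### 2.1 Removing the discontinuity

Let $\Gamma=\{(p,v):p\in K,\ v'p=\sigma_K(v)\}$. Any two of its elements satisfy $(p-\bar p)'(v-\bar v)\ge0$. For a positive diagonal matrix $D$, the map $(p,v)\mapsto z=p+Dv$ is therefore bi-Lipschitz on $\Gamma$. It is onto $\mathbb R^d$, with $p$ the projection of $z$ onto $K$ in the metric $D^{-1}$. Let $\mu_D$ be the measure on $\Gamma$ that corresponds to Lebesgue measure under this bijection.

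For $0<\tau\le1$, put $D_\tau=\operatorname{diag}(1/\tau,1,\dots,1)$ and $|z|_\tau^2=\tau z_1^2+|z_\perp|^2$. Let $\Pi_K^\tau$ be the projection in this norm.

**LEMMA 2:** *For $t>0$ and $0<\tau\le1$,*

$$1-F_K(t)=\int\Phi_t\,d\mu_I,\qquad\mu_I=(2-\tau)\mu_{D_\tau}-(1-\tau)\mu_{D_{\tau/2}}.$$

*Proof.* The map $z\mapsto z+(D-I)T_K(z)$ is bi-Lipschitz. Wherever $T_K$ is differentiable, its Jacobian determinant is thus nonzero for every $D$. The determinant equals 1 at $D=I$, so it is always positive. Changing variables gives

$$d\mu_D=\det\big(I+(D-I)\nabla T_K\big)\,d\mu_I.$$

This density is affine in $D_{11}$, which proves the second identity.

For $D=sI$, the density is a polynomial in $s$ of degree at most $d$ with bounded coefficients. Hence $\mu_I=\int w(s)\mu_{sI}\,ds$. Because $\Gamma$ is invariant under positive scaling of $v$, we also have $\int f(p,v)\,d\mu_{sI}=\int f(p,v/s)\,d\mu_I$. Applying both facts to $f(p,v)=\gamma(p+v)1\{v_1>t\}$ proves the first identity. ∎

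By Lemma 2, applied to $K$ and $-K$, the function $F_K$ is continuous away from zero. This justifies $F_K(-t)=1-F_{-K}(t)$ for $t>0$, so we need only treat $t\ge0$.

### 2.2 An inner polytope

**LEMMA 3:** *Let $\tau\in\{1,\frac12,\frac14,\dots\}$ and $0<\epsilon\le1$. There is a list of at most $C\tau^{-(d-2)/2}\epsilon^{-(d-1)/2}$ pairs $(\theta,z)$, independent of $K$ and with $\tau\le\theta\le1$, such that the convex hull $P$ of the points $\Pi_K^\theta(z)$ satisfies*

$$0\le\sigma_K(v)-\sigma_P(v)\le\epsilon\tau|D_\tau v|\qquad\text{for all }v.\tag{7}$$

*This remains true if each point is replaced by a point of $K$ within distance $\epsilon\tau/2$. For $\tau=1$, the net of Step 1 suffices.*

*Proof.* Let $(p,v),(\bar p,\bar v)\in\Gamma$ correspond to $z,\bar z$ under $D_\theta$. Then

$$\sigma_K(v)-v'\bar p\le(v-\bar v)'(p-\bar p)\le\tfrac14|z-\bar z|_\theta^2.\tag{8}$$

Given $v\ne0$, choose $p$ with $(p,v)\in\Gamma$. Since (7) is homogeneous, we may rescale $v$. Note that $\tau|D_\tau v|=|(v_1,\tau v_\perp)|$.

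First put the net of Step 1 in the list, with $\theta=1$. Rescale $v$ so that $|p+v|=6$, which gives $|v|\ge3$. By (8), the gap in (7) is at most $\epsilon/4\le\epsilon|v|/12$. This is at most $\frac\epsilon3\tau|D_\tau v|$ if $\tau=1$ or $|v_1|\ge|v_\perp|$.

If $\tau<1$, add for each dyadic $\theta\in[\tau,1]$ the product of a $\sqrt\epsilon$-net of $[-12,12]$ and a $\sqrt{\epsilon\theta}$-net of $\{y\in\mathbb R^{d-1}:|y|=6\}$. This product has at most $C\theta^{-(d-2)/2}\epsilon^{-(d-1)/2}$ points. As $d\ge3$, these sizes sum to the stated bound.

Suppose $|v_1|<|v_\perp|$, and let $\theta$ be the smallest dyadic number that is at least $\max\{\tau,|v_1|/|v_\perp|\}$. Rescale $v$ so that $|p_\perp+v_\perp|=6$. Then $3\le|v_\perp|\le9$ and $|p_1+v_1/\theta|\le12$. By (8), the gap is at most

$$\epsilon\theta/2\le\epsilon\theta|v_\perp|/6\le\tfrac\epsilon3\max\{\tau|v_\perp|,|v_1|\}\le\tfrac\epsilon3\tau|D_\tau v|.$$

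Perturbing the points adds at most $\frac\epsilon2\tau|v|\le\frac\epsilon2\tau|D_\tau v|$. ∎

### 2.3 Simulating the remainder

For a smooth function $\Psi(z,p)$, define

$$\|\Psi\|=\sup_{z\in\mathbb R^d,\ |p|\le3}(1+|z|)^{d+2}\max_{|\alpha|\le2}|\partial^\alpha\Psi(z,p)|,\qquad I_K(\Psi)=\int\Psi\big(z,\Pi_K^\tau z\big)\,dz.$$

**LEMMA 4:** *Let $0<\tau,\epsilon\le1$, and let a known polytope $P\subset K$ satisfy (7). Then $|I_K(\Psi)-I_P(\Psi)|\le C\epsilon\|\Psi\|$. From $(d+1)m$ values of $\Pi_K^\tau$ one can form a randomized estimate $\hat I(\Psi)$, linear in $\Psi$, with*

$$E|\hat I(\Psi)-I_K(\Psi)|\le C\epsilon m^{-1/2}\|\Psi\|.$$

*This remains true if each value is replaced by a point of $K$ within distance $\tau\epsilon^2/m$. The constants do not depend on $\tau$.*

*Proof.* Write $D=D_\tau$, $p_K=\Pi_K^\tau z$ and $v_K=D^{-1}(z-p_K)$, and similarly for $P$. The function

$$f_K(z)=\tfrac12|z-p_K|_\tau^2=\max_v\big\{z'v-\sigma_K(v)-\tfrac12v'Dv\big\}$$

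has gradient $v_K$, which is also the maximizer. Put $\Delta=f_P-f_K$. Then $D\nabla\Delta=p_K-p_P$. Using $v_P$ in the maximum for $f_K$, and then (7), gives

$$0\le\Delta(z)\le\sigma_K(v_P)-\sigma_P(v_P)\le\epsilon\tau(|z|+3).\tag{9}$$

Let $A(z)=\int_0^1\nabla_p\Psi(z,(1-s)p_P+sp_K)\,ds$, so that

$$I_K(\Psi)-I_P(\Psi)=\int A'(p_K-p_P)\,dz.$$

For $0<\eta\le1$, define

$$X(z)=-\Delta(z)\sum_{j=1}^dD_{jj}\frac{A_j(z+\eta e_j)-A_j(z)}\eta .$$

Both projections are nonexpansive in $|\cdot|_\tau$. Moving $z$ by $\eta e_1$ therefore moves them by at most $\eta$ in Euclidean norm. Moving $z$ by $\eta e_j$ with $j\ge2$ moves them by at most $\eta/\sqrt\tau$. So the sum in $X$ is at most $C\tau^{-1}\|\Psi\|(1+|z|)^{-d-2}$ in absolute value. With (9),

$$|X(z)|\le C\epsilon\|\Psi\|\,q(z).\tag{10}$$

Translating the variable of integration gives

$$\int X\,dz=\sum_j\int A_j(z)\,D_{jj}\frac{\Delta(z)-\Delta(z-\eta e_j)}\eta\,dz.$$

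The factor multiplying $A_j(z)$ is the average of $(p_K-p_P)_j$ over the segment $[z-\eta e_j,z]$. The $j$th coordinate of each projection is 1-Lipschitz in $z_j$. Hence

$$\Big|\int X\,dz-\big(I_K(\Psi)-I_P(\Psi)\big)\Big|\le C\eta\|\Psi\|.\tag{11}$$

Letting $\eta\to0$ in (10) and (11) proves the first claim. For the second, take $\eta=\epsilon/\sqrt m$, draw $\zeta_1,\dots,\zeta_m$ independently from $q$, and set

$$\hat I(\Psi)=I_P(\Psi)+\frac1m\sum_{i=1}^m\frac{X(\zeta_i)}{q(\zeta_i)}.$$

Its standard deviation is bounded by (10) and its bias by (11).

Finally, errors of size $\delta$ in the values of $p_K$ change $\Delta$ by at most $C\delta(1+|z|)$ and $A$ by at most $C\delta\|\Psi\|(1+|z|)^{-d-2}$. They therefore change $X/q$ by at most $C\delta\|\Psi\|/(\tau\eta)$. For $\delta\le\tau\eta^2$, this is at most $C\eta\|\Psi\|$. ∎

### 2.4 Part (i)

Take $\tau=1$. By Lemma 2, $F_K(t)=1-I_K(\Psi_t)$, and likewise for $P$. The estimate (2), before truncation, is $1-\hat I(\Psi_t)$. We have

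$$\partial_t\Phi_t(p,v)=-\frac{v_1}{t^2}\,w(v_1/t)\,\gamma(p+tv/v_1),$$

which vanishes unless $t\le v_1\le2t$. On that set, $|v|\ge t$ and $|p+tv/v_1|\ge|v|/2-3$. Gaussian decay gives $\|\partial_t\Psi_t\|\le Ce^{-ct^2}$ for $t\ge t_0$.

Since $\Psi_t=-\int_t^\infty\partial_s\Psi_s\,ds$, linearity, Fubini's theorem and Lemmas 3 and 4 give

$$E\sup_{t\ge t_0}\big|(\hat I-I_K)(\Psi_t)\big|\le\int_{t_0}^\infty E\big|(\hat I-I_K)(\partial_s\Psi_s)\big|\,ds\le C\epsilon m^{-1/2}.$$

In the same way, $\sup_{t\ge t_0}|(I_P-I_K)(\Psi_t)|\le C\epsilon$. Here $\epsilon=m^{-2/(d-1)}$ and $m\ge cB$. Budgets too small for $m=1$ are covered by enlarging $C$. This proves (i).

### 2.5 Part (ii)

If $\rho(B,t)=1$, a constant gives the deterministic bound, and $B$ independent draws of $T_K(Z)$ give the randomized one. So assume $B^{-2/(d-2)}<t\le1$.

*Decomposition.* Let $\tau_0$ be the dyadic number with $\tau_0/2<t\le\tau_0$. Put $\tau_j=2^j\tau_0$ for $0\le j\le J$, where $\tau_J=1$, and put $s_j=\max\{t,\tau_j/2\}$. Then

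$$F_K(t)=F_K(1)-\sum_{j=0}^J\int(\Phi_{s_j}-\Phi_{\tau_j})\,d\mu_I.$$

Part (i) estimates $F_K(1)$ accurately enough, because $\rho(B,1)\le\rho(B,t)$.

By Lemma 2, the $j$th integral is a combination, with coefficients at most 2 in absolute value, of the integrals against $\mu_{D_\tau}$ for $\tau\in\{\tau_j,\tau_j/2\}$. Each of these equals $I_K(\Psi)$ for that $\tau$, where, with $u=z-p$,

$$\Psi(z,p)=\int_{u_1\tau/\tau_j}^{u_1\tau/s_j}w(s)\,\gamma\big(p+D_\tau^{-1}u/s\big)\,ds.$$

The ratios $\tau/\tau_j$ and $\tau/s_j$ lie in $[1/2,2]$, and $\|D_\tau^{-1}\|\le1$. The function vanishes unless $1/2\le u_1\le4$. It and its derivatives have Gaussian decay in $u_\perp$. Hence $\|\Psi\|\le C$, uniformly in $j$ and $t$.

*Error.* At level $j$, apply Lemmas 3 and 4 with

$$m_j=\lceil2^{-j/8}B\rceil,\qquad\epsilon_j=\big(m_j^2\tau_j^{d-2}\big)^{-1/(d-1)}\le2^{-3j/8}\rho(B,t).$$

The inequality uses $d\ge3$. The deterministic errors sum to at most $C\sum_j\epsilon_j\le C\rho(B,t)$. The randomized errors sum to at most

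$$C\sum_j\epsilon_jm_j^{-1/2}\le CB^{-1/2}\rho(B,t)\sum_j2^{-5j/16}\le CB^{-1/2}\rho(B,t).$$

*Cost.* Level $j$ needs at most $Cm_j$ values of projections $\Pi_K^\theta$. Since $J\le C\log(2B)$, the total is at most $CB$. Since $\tau_j\ge B^{-2}$, $\epsilon_j\ge B^{-1}$ and $m_j\le B$, it suffices to find for each value a point of $K$ within distance $B^{-5}/4$.

By the two parametrizations of $\Gamma$, we have $p:=\Pi_K^\theta(\xi,y)=\Pi_K(x,y)$, where $x$ solves

$$x+(1/\theta-1)\,T_K(x,y)_1=\xi.$$

The left side is continuous and strictly increasing in $x$. The root equals $\theta\xi+(1-\theta)p_1$, so it lies within 3 of $\theta\xi$. Bisection locates it to the required accuracy in $C\log(2B)$ calls. Because $\Pi_K$ is nonexpansive, one more call gives the required point of $K$. The total number of calls is at most $CB\log(2B)$. ∎

## 3 Proof of Theorem 3

Fix $z$, and substitute $\beta=\beta_0+\alpha_nL_n'v$ in the minimization in (1). After subtracting a constant and dividing by $\alpha_n^2$, the objective is

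$$\lambda_n\frac{r(\beta_0+\alpha_nL_n'v)-r(\beta_0)}{\alpha_n}+\tfrac12|v-z-\delta_n|^2,\qquad\delta_n=(L_n')^{-1}\frac{\bar\beta_n-\beta_0}{\alpha_n}=o_p(1).$$

This function is convex in $v$. It converges pointwise in probability to $\sigma_K(v)+\frac12|v-z|^2$, whose unique minimizer is $T_K(z)$. Its own minimizer is $T_n(z)+\delta_n$. Hence $T_n(z)\to T_K(z)$ in probability.

Condition on the $\zeta_i$. The finitely many call points are then fixed, so all answers converge in probability. So does $L_n\hat\Sigma_nL_n'$, to $\Omega$.

The estimate (2) is a continuous function of the answers and of $\Omega$, uniformly in $t\ge t_0$. Indeed, $\Pi_Pz$ is continuous in the points that generate $P$. The function $\Psi_t$ and its first two derivatives in $(z,p)$ are continuous in $\Omega$ and have Gaussian decay in $z$, uniformly in $t\ge t_0$ and in bounded $p$. This gives continuity of the finite sum, and dominated convergence gives continuity of $F_P(t)=1-I_P(\Psi_t)$. The same argument applies to negative $t$. Thus

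$$\sup_{|t|\ge t_0}|\hat F_n(t)-\hat F(t)|\to0$$

in probability, and also in mean because both estimates lie in $[0,1]$.

By Li's theorem and Slutsky's lemma, the law of $\sqrt n(\hat\beta_{n,1}-\beta_{0,1})/L_{n,11}$ converges weakly to $F_K$. Since $F_K$ is continuous away from zero, the distribution functions converge uniformly on $\{|t|\ge t_0\}$. The triangle inequality and Theorem 2(i) complete the proof. ∎
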